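# DIRECTIONAL INFORMATION IN THE EVENT ORDER OF HAWKES PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coarse binning of a bivariate Hawkes process discards the order of events, together with most of the first-order information about which component excites the other. We ask how much of that information the order itself carries. Without timestamps, it carries none. For mean-matched processes with excitation strength $a$ and a common exponentially bounded kernel shape, we classify all interaction matrices. Recovering direction from the sequence of event types takes order $a^{-4}$ events, takes order $a^{-6}$ events, or is impossible. The sixth power arises when total self-excitation equals total cross-excitation. In both recoverable cases we obtain the exact limiting testing error for a single dependent record, and a cubic statistic attains it. Order becomes much more informative when coarse timestamps accompany it. In the feed-forward family, keeping the order inside bins of width $\Delta$ replaces the known $\Delta^{-3}$ decay of first-order information by $\Delta^{-1}$. The constant is explicit for every bounded kernel.

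## 1 INTRODUCTION

A cause precedes its effect, so the order of events looks like the natural evidence for direction. Anonymous (2027) studies what remains when aggregation erases that order within bins. In a mean-matched feed-forward Hawkes family, first-order directional information per unit time decays as $2\mu_h^2/\Delta^3$, where $\mu_h$ is the mean lag. A single bin retains only second-order information. That work leaves open how much the discarded order was worth.

We answer this question in two experiments. The first retains the complete sequence of event types and no times. Its first-order directional information is exactly zero, so complete order has the same fourth-root testing scale as unordered single-bin totals. Self-excitation can slow this to a sixth-root scale or hide direction altogether. We prove that nothing else can happen, and we find the optimal error at both scales.

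The second experiment retains the order and the bin of each event, as in a log with rounded timestamps. Its first-order information decays only linearly in $1/\Delta$. Order alone gives zero and counts alone give $\Delta^{-3}$, but together they give $\Delta^{-1}$.

**Relation to earlier work.** The closest results are the count tangents of Anonymous (2027). Their testing limits use independent windows, and we borrow their exact-time score in Section 5. Third-order statistics are an established source of structural information. They appear as integrated cumulants (Achab et al., 2017), ordered triples in short time windows (Mossel and Sridhar, 2026), and imaginary bispectra (Kresin et al., 2026). Each of these constructions uses a clock. Kingman (1963) studies the counts of a process between the points of an independent Poisson process. Bhattacharjya et al. (2022) model influence directly on sequences without timestamps.

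Hierarchies of slow rates under singular information are known in other models (Rotnitzky et al., 2000; Hallin and Ley, 2014). Our proofs use the cluster representation (Hawkes and Oakes, 1974), regeneration through an infinite-server queue (see Graham, 2021), and a complex contraction in the spirit of Han and Marcus (2006). The contributions here are the classification, the sharp testing limits for one unbroken record, and the linear resolution law. We know of no earlier optimal rates or constants for either experiment.

## 2 THE ORDERED EXPERIMENT

Let $h$ be a bounded probability density on $(0,\infty)$, with distribution function $F$, tail $\bar F=1-F$, and mean $\mu_h$. Fix a nonnegative $2\times2$ matrix $A$. The forward process has intensities

$$\lambda_j(t)=\nu+a\sum_{i=1}^2A_{ji}\int_{(-\infty,t)}h(t-s)\{dN_i(s)-\nu\,ds\},\qquad j=1,2. \tag{1}$$

An amplitude $a\ge0$ is admissible if $a\max_j\sum_iA_{ji}<1$. The process is then stationary with both rates equal to $\nu$. The reverse process swaps the two types. The *feed-forward family* of Anonymous (2027) has $A_{21}=1$ and all other entries zero. Unless $\nu$ is displayed, we choose the time unit so that $2\nu=1$.

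Give type 1 the label $-1$ and type 2 the label $+1$, and set

$$\begin{aligned}
b&=\tfrac12(A_{11}+A_{12}+A_{21}+A_{22}),& f&=\tfrac12(A_{12}+A_{22}-A_{11}-A_{21}),\\
r&=\tfrac12(A_{11}+A_{22}-A_{12}-A_{21}),& g&=\tfrac12(A_{21}+A_{22}-A_{11}-A_{12}).
\end{aligned}$$

Thus $f$ compares the excitation sent by the two types, $g$ compares the excitation received, and $r$ compares self-excitation with cross-excitation. For events $(t_i,\sigma_i)$, the intensity of label $\sigma'$ is

$$\frac12\Big\{1-a(b+g\sigma')+a\sum_{t_i<t}\kappa(\sigma_i,\sigma')h(t-t_i)\Big\},\qquad \kappa(\sigma,\sigma')=b+f\sigma+g\sigma'+r\sigma\sigma'. \tag{2}$$

We observe the *word* $(\sigma_1,\dots,\sigma_n)$ of $n$ consecutive labels under the event-stationary (Palm) law. Its forward probabilities are $P_a(w)$, and its reverse probabilities are $P_a(-w)$. Risk means equal-prior testing error. We write $[a^j]$ for the coefficient of $a^j$ in a Taylor expansion at zero.

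Sections 3 and 4 assume

$$h(u)\le Ce^{-2\beta u}\quad\text{for some }C,\beta>0. \tag{3}$$

Section 5 needs no tail condition. Table 1 compares the observation schemes.

Table 1: First-order directional information per unit time in the feed-forward family. Equivalents are for $\Delta\to\infty$.

| Observation | Information | Source |
|---|---|---|
| Exact times | $2\int h^2$ | Anonymous (2027) |
| Bin counts, $\mu_h<\infty$ | $\sim2\mu_h^2/\Delta^3$ | Anonymous (2027) |
| Order alone | $0$ | Theorem 1 |
| Order and bins | $\sim2\sum_i\eta_i^2/\Delta$ | Theorem 6 |

## 3 DIRECTION FROM ORDER ALONE

Word probabilities are analytic at $a=0$ (Appendix B). The *directional order* $k$ is the least $j$ such that $[a^j]\{P_a(w)-P_a(-w)\}\ne0$ for some finite word. For $p,q\ge1$, define

$$c_j(p,q)=[a^j]\,\mathbb E_a[\sigma_0\sigma_p\sigma_{p+q}].$$

**Theorem 1 (Classification).** *For every kernel satisfying (3), exactly one of the following holds.*

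1. *$r\ne0$ and $(f,g)\ne(0,0)$. Then $k=2$.*
2. *$r=0$ and $g\ne0$. Then $k=3$.*
3. *$g=0$ and $rf=0$. Then $P_a(w)=P_a(-w)$ for all words and all admissible $a$.*

*In the first two cases, for each fixed $n$,*

$$2^n\{P_a(w)-P_a(-w)\}=a^kD_n(w)+O(a^{k+1}),\qquad D_n(w)=2\sum_{1\le i<j<l\le n}c_k(j-i,l-j)\,w_iw_jw_l. \tag{4}$$

The absence of $k=1$ has a simple explanation. At first order, excitation affects only pairs of labels. In any stationary binary sequence, type 1 precedes type 2 at a given lag exactly as often as type 2 precedes type 1. Direction must therefore come from triples. The harder part of the theorem is that no kernel can cancel the leading triple correlation.

All three cases occur with one-way influence. Take $A_{21}=1$ and $A_{12}=0$. Then $k=2$ unless $A_{11}+A_{22}=1$. On that segment $k=3$, except at $A_{11}=1$, $A_{22}=0$. At this endpoint the labels are independent fair signs, although type 1 excites type 2.

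**Theorem 2 (Exact local efficiency for one record).** *In cases 1 and 2,*

$$J_{\rm w}:=4\sum_{p,q\ge1}c_k(p,q)^2\in(0,\infty).$$

*If $n^{1/(2k)}a_n\to\gamma\in(0,\infty)$, the optimal risk and the risk of $\operatorname{sign}D_n$ have the common limit*

$$\Phi\big(-\gamma^k\sqrt{J_{\rm w}}/2\big). \tag{5}$$

*The same holds if the record consists of the first $n$ events after a fixed time.*

Optimal risk is nonincreasing in $n$. As $a\to0$, it therefore tends to $1/2$ when $na^{2k}\to0$ and to zero when $na^{2k}\to\infty$. The word need not be Markov, and the record is not split into independent pieces. Appendix B controls its conditional probabilities uniformly over all pasts, and Appendix E derives (5).

## 4 THE SECOND- AND THIRD-ORDER TANGENTS

Let $(S_i)_{i\in\mathbb Z}$ have independent unit exponential increments. For $i<j$, put

$$H_{ij}=h(S_j-S_i),\qquad I_j=\sum_{i<j}H_{ij},\qquad O_i=\sum_{j>i}H_{ij}.$$

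With $(i,j,l)=(0,p,p+q)$, define

$$\begin{aligned}
C_g(p,q)&=\operatorname{Cov}(H_{il},I_j)+\operatorname{Cov}(H_{ij},I_l),\\
C_f(p,q)&=\operatorname{Cov}(H_{il},O_j)+\operatorname{Cov}(H_{jl},O_i)-2\,\mathbb E[H_{il}H_{jl}].
\end{aligned} \tag{6}$$

**Proposition 3 (Second-order tangent).** *We have $c_2=r(fC_f+gC_g)$. Moreover,*

$$\sum_{p,q}C_g(p,q)=1,\qquad \sum_{p,q}C_f(p,q)=0,\qquad C_f(1,1)<0.$$

The arrays $C_f$ and $C_g$ are consequently linearly independent for every kernel.

**Corollary 4 (The feed-forward family).** *Three consecutive source events are more likely than three consecutive target events when $a>0$ is small:*

$$P_a(-,-,-)-P_a(+,+,+)=\frac{a^2}{16}\int_0^\infty F(u)^2e^{-u}\,du+O(a^3).$$

*For $h(u)=\tau^{-1}e^{-u/\tau}$ and $z=2\nu\tau$,*

$$J_{\rm w}=\frac{5}{4(1+z)(1+2z)}-\frac{4}{(2+3z)^2}. \tag{7}$$

At $\nu=\tau=1$, this is $1/48$ per event, or $1/24$ per unit time. The corresponding constant for independent unit-length bins is about $0.164$ (Anonymous, 2027, Theorem 5). At equal observed exposure, those unordered totals are almost four times as informative as the complete order.

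**Proposition 5 (Third-order tangent).** *Suppose $r=0$ and $g\ne0$. There are constants $K_f,K_g$, depending only on $h$ and satisfying $K_g<\tfrac23K_f$, such that*

$$\sum_{p,q}c_3(p,q)=g^2\big(f+\tfrac23g\big),\qquad \sum_{p,q}(p-1)c_3(p,q)=g^2(fK_f+gK_g). \tag{8}$$

The first sum vanishes only when $f=-2g/3$, and then the second does not. This excludes any scale slower than the sixth root. Appendix D gives both constants explicitly.

## 5 ORDER WITH COARSE TIMESTAMPS

Consider the feed-forward family on a stationary window of length $T=m\Delta$. Observe the word inside each of the $m$ bins. Let $D^{\rm ord}$ be the difference of the forward and reverse scores at $a=0$, and let $J^{\rm ord}_{\Delta,T}$ be its null variance. Define

$$\eta_i=\int_0^\infty h(u)\,e^{-2\nu u}\frac{(2\nu u)^{i-1}}{(i-1)!}\,du,\qquad i\ge1.$$

**Theorem 6 (Linear decay).** *For every bounded probability density $h$, uniformly in $m\ge1$,*

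$$\frac{J^{\rm ord}_{\Delta,m\Delta}}{m\Delta}\sim\frac{2}{\Delta}\sum_{i\ge1}\eta_i^2\qquad(\Delta\to\infty). \tag{9}$$

*For a fixed design with $J^{\rm ord}_{\Delta,T}>0$, take $N$ independent windows and $a_N=\gamma N^{-1/2}$. The optimal risk tends to $\Phi\big(-\gamma(J^{\rm ord}_{\Delta,T})^{1/2}/2\big)$, and the sign of the summed $D^{\rm ord}$ attains it.*

For the exponential kernel, $(\eta_i)$ is geometric and the right side of (9) is $2/\{(1+4\nu\tau)\Delta\}$. Counts alone give $2\tau^2/\Delta^3$. Unlike the cubic law, (9) requires neither a finite mean lag nor a preliminary long-window limit.

The proof also locates the information. To leading order, a bin with labels $\sigma_1,\dots,\sigma_n$ contributes

$$\sum_{i=1}^n\eta_i(\sigma_{n+1-i}-\sigma_i)$$

to the score difference. Bins tend to open with a source event and close with a target event. Intuitively, a fixed boundary tends to fall in a long gap, which is more likely to separate two families than to split one. For $m=1$, the entire record has bounded first-order information however long it is.

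## 6 DISCUSSION

First-order evidence for direction lies in the association between labels and gap lengths. The word contains no gap lengths, and direction survives in it only through higher correlations. Each clock reading restores a fixed amount of first-order information, provided that the order of the nearby events is kept. Summing the labels over a long bin dilutes this evidence and produces the cubic law.

The results assume equal mean rates, and the attaining statistics use the specified model. Theorems 1 and 2 also assume a common kernel shape with an exponential tail. We do not treat unknown kernels or polynomial tails in the order-only experiment. No simulations are used.

## A THE BLOCK DECOMPOSITION

Constants $C$ may depend on $A$ and $h$, but never on a word or its length. Write $w_i^j=(w_i,\dots,w_j)$. Appendices A–E assume (3).

In the cluster representation of (2), immigrants of label $\sigma$ arrive at rate $\{1-a(b+g\sigma)\}/2$. An event of label $\sigma$ has children of label $\sigma'$ with Poisson intensity $a\kappa(\sigma,\sigma')h/2$. Its mean number of children is $a(b+f\sigma)$.

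Call a gap between consecutive events *covered* if some parent–child pair straddles it. Cutting at all uncovered gaps divides the events into *blocks*. These are the busy periods of an infinite-server queue whose customers are immigrants and whose service times are cluster durations. The durations have finite mean and may be zero. Successive blocks, together with their preceding idle gaps, are independent and identically distributed. The Palm word is their stationary concatenation.

Let $B_a(w)$ be the probability that a block spells $w$. For $|w|=n$, put

$$U_a(w)=\frac{2^{-n}}{1-ab}\int_{0=t_1<\dots<t_n}e^{-(1-ab)t_n}\prod_{l=1}^ne^{-a(b+fw_l)}\Big\{1-a(b+gw_l)+a\sum_{i<l}\kappa(w_i,w_l)h(t_l-t_i)\Big\}\,dt_2\cdots dt_n. \tag{10}$$

Expanding the product makes each event an immigrant or assigns it an earlier parent. Each term is the density of the resulting forest, with the exponential factors excluding further immigrants and children. Hence $B_a(w)$ is the part of (10) in which every gap is covered. An uncovered gap integrates to $(1-ab)^{-1}$, so

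$$U_a(w)=\sum_{w=v_1\cdots v_d}B_a(v_1)\cdots B_a(v_d).$$

**Lemma 7 (Block weights).** *There are $a_0>0$ and $\rho<1$ such that every $B_a(w)$ is analytic on the complex disc $|a|\le a_0$, and*

$$\big|2^{|w|}B_a(w)-\mathbf 1\{|w|=1\}\big|\le C|a|\rho^{|w|}. \tag{11}$$

*Proof.* Fix $\epsilon>0$. On a small disc, $|a\kappa|h(u)\le\epsilon e^{-2\beta u}$ and $\operatorname{Re}(1-ab)\ge1-\beta/2$. The factors $e^{-a(b+fw_l)}$ and $1-a(b+gw_l)$ have modulus at most $1+\epsilon$.

If all gaps are covered, the edge lengths sum to at least $t_n$. Extract $e^{-\beta t_n}$ from the edges and then drop the covering restriction. With $\lambda=1+\beta/2$, this gives

$$2^n|B_a(w)|\le C(1+\epsilon)^{2n}\int e^{-\lambda t_n}\prod_{l=2}^n\Big(1+\epsilon\sum_{i<l}e^{-\beta(t_l-t_i)}\Big)\,dt_2\cdots dt_n.$$

Consider a univariate process started with an event at zero and with intensity $\lambda\{1+\epsilon\sum_{t_i<t}e^{-\beta(t-t_i)}\}$. Its compensator at $t_n$ is at most $\lambda t_n+\lambda\epsilon n/\beta$. The density of its next $n-1$ event times integrates to one, so the last integral is at most $\lambda^{1-n}e^{\lambda\epsilon n/\beta}$.

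Small $\epsilon$ therefore gives $2^n|B_a(w)|\le C\rho^n$ with $\rho<1$. The same domination gives analyticity. The expression in (11) vanishes at $a=0$, and Schwarz's lemma supplies the factor $|a|$. □

Define

$$B^-(v)=\sum_uB_a(uv),\qquad B^+(v)=\sum_uB_a(vu),\qquad B^\pm(v)=\sum_{u,u'}B_a(uvu'),$$

where $u,u'$ may be empty. These weights also satisfy (11). The mean block length $\bar n=\sum_v|v|B_a(v)$ is analytic and equals $1+O(a)$. The stationary renewal formula reads

$$\bar nP_a(w)=B^\pm(w)+\sum_{\substack{w=v_1\cdots v_d\\ d\ge2}}B^-(v_1)B_a(v_2)\cdots B_a(v_{d-1})B^+(v_d). \tag{12}$$

## B UNIFORM ANALYTICITY AND THE FORM OF THE TANGENT

For $|w|=n$, let $\ell_a(w)=\log\{2P_a(w_n\mid w_1^{n-1})\}$.

**Lemma 8 (Uniform control of the past).** *After decreasing $a_0$, there is $\theta<1$ with the following properties for $|a|\le a_0$.*

*(a) Each $\ell_a(w)$ is analytic, and $|\ell_a(w)|\le C|a|$. If $w,w'$ share their last $s$ letters, then $|\ell_a(w)-\ell_a(w')|\le C|a|\theta^s$.*

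*(b) Changing $w_j$ changes $\log\{P_a(w)/U_a(w)\}$ by at most $C(\theta^j+\theta^{n-j})$.*

*(c) For real $a\ge0$, the continuations of any two words of equal length can be coupled so that their $q$th new letters differ with probability at most $\theta^{q/2}$, for all $q\ge1$.*

*Proof.* Put $Z_0=1$ and

$$Z_n=2^nB^-(w_1^n)+\sum_{j=1}^{n-1}Z_j\,2^{n-j}B_a(w_{j+1}^n).$$

The ratios $R_n=Z_n/Z_{n-1}$ satisfy

$$R_n=\sum_{l=1}^n\frac{y_l}{R_{n-1}\cdots R_{n-l+1}},\qquad |y_l-\mathbf 1\{l=1\}|\le C|a|\rho^l. \tag{13}$$

Here $y_l=2^lB_a(w_{n-l+1}^n)$ for $l<n$, $y_n=2^nB^-(w_1^n)$, and an empty product is one. Choose $0<\delta<1/2$ and $\theta<1$ with $\varrho:=\rho/\{\theta(1-\delta)\}<1$. For small $a_0$, induction in (13) gives $|R_n-1|\le\delta$. In particular, no $Z_n$ vanishes.

Now compare two such recursions, allowing either one to use $B_a$ in place of $B^-$. Suppose their words have length greater than $s$ and share the last $s$ letters. We claim that their final ratios differ by at most $\theta^s$.

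This is clear for $s=0$. For $s\ge1$, the terms with $l\le s$ have equal numerators, and the terms with $l=1$ coincide. By induction on $s$, the difference is at most

$$C|a|\theta^s\sum_{2\le l\le s}l\varrho^l+C|a|\sum_{l>s}(\theta\varrho)^l.$$

This is at most $\theta^s$ for small $a_0$, which proves the claim.

By (12), $\bar n2^nP_a(w)=Z_{n-1}R_n^*$, where $R_n^*$ is the sum (13) with numerators formed from $B^+$ and $B^\pm$. It obeys the same two estimates. For $n\ge2$,

$$\ell_a(w)=\log R_n^*+\log R_{n-1}-\log R_{n-1}^*,$$

and $\ell_a=0$ for $n=1$. Since $\ell_0=0$, Schwarz's lemma gives (a).

The recursion using $B_a$ in place of $B^-$ computes $2^nU_a(w)$. Denote its ratios by $R_l^U$. Then

$$\log\frac{P_a(w)}{U_a(w)}=\sum_{l<n}\log\frac{R_l}{R_l^U}+\log\frac{R_n^*}{R_n^U}-\log\bar n.$$

Terms with $l<j$ do not involve $w_j$. The other terms of the sum total $O(\theta^j)$, because $|R_l-R_l^U|\le\theta^{l-1}$. Changing $w_j$ changes the final ratio by $O(\theta^{n-j})$. This proves (b).

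For (c), couple optimally at each step. By (a), the disagreement probabilities satisfy $d_q\le Ca\sum_{l\ge1}\theta^ld_{q-l}$, where $d_j=1$ for $j\le0$. Induction gives $d_q\le\theta^{q/2}$ for small $a_0$. □

**Lemma 9 (Cubic form).** *Set $k_0=2$ if $r\ne0$ and $k_0=3$ if $r=0$. Then (4) holds with $k_0$ in place of $k$, and $|c_{k_0}(p,q)|\le C\theta^{p+q}$. Uniformly in $n$ and $w$,*

$$\ell_a(w)-\ell_a(-w)=a^{k_0}w_n\zeta_n+O(a^{k_0+1}),\qquad \zeta_n=2\sum_{p+q<n}c_{k_0}(p,q)\,w_{n-q}w_{n-p-q}. \tag{14}$$

*Proof.* In each forest term of (10), every power of $a$ is accompanied by a polynomial of degree at most two in the letters. When $r=0$, that degree is at most one. Products and averages over unobserved letters preserve these bounds. By (12), $[a^j]P_a(w)$ therefore has degree at most $2j$, and at most $j$ when $r=0$.

The expansion in products of signs is

$$2^nP_a(w)=\sum_{I\subseteq\{1,\dots,n\}}\mathbb E_a\Big[\prod_{i\in I}\sigma_i\Big]\prod_{i\in I}w_i.$$

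Only odd sets contribute to $P_a(w)-P_a(-w)$, and singletons vanish by mean matching. The degree bounds leave nothing below order $k_0$ and only triples at that order. This proves (4).

Since $2^nP_0(w)=1$, the logarithm of $P_a(w)/P_a(-w)$ has the same leading term. Subtracting consecutive values of $n$ identifies the coefficient in (14). Lemma 8(a) and Cauchy's estimates make the remainder uniform. They also show that changing $w_{n-p-q}$ changes $\zeta_n$ by $O(\theta^{p+q})$. This bounds the coefficient of $w_{n-q}w_{n-p-q}$. □

## C PROOF OF THE SECOND-ORDER FORMULAS

### C.1 PROOF OF PROPOSITION 3

The first-order term of $2^nP_a(w)$ is even in $w$. Hence $c_2(j-i,l-j)$ is the coefficient of $w_iw_jw_l$ in $[a^2]\log P_a(w)$. By Lemma 8(b) and Cauchy's estimates, we may replace $P_a$ by $U_a$ and let both ends of the word recede from this triple.

Put

$$X_l=(f+rw_l)\sum_{i<l}H_{il}w_i+(b+gw_l)(I_l-1),$$

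with all sums temporarily restricted to $\{1,\dots,n\}$. Up to a constant independent of $w$, equation (10) gives

$$[a^2]\log U_a(w)=\frac12\operatorname{Var}\Big(b(S_n-S_1)+\sum_lX_l\Big)-\frac12\sum_l\mathbb EX_l^2.$$

The part of $\sum_lX_l$ that depends on the letters is

$$r\sum_{i<j}H_{ij}w_iw_j+\sum_i(fO_i+gI_i-g)w_i.$$

Cubic terms in the variance pair one quadratic term with one linear term. The coefficient of $w_iw_jw_l$ in $X_l^2/2$ is $2frH_{il}H_{jl}$. Also $H_{jl}$ is independent of $I_i$, and $H_{ij}$ is independent of $O_l$. Collecting terms gives $c_2=r(fC_f+gC_g)$. The truncated sums converge in $L^2$, and (3) makes all series below absolutely convergent.

Fix $j$ and let $Y=\sum_{i<j}\bar F(S_j-S_i)$. Given the points up to $S_j$, the expectation of $\sum_{l>j}H_{il}$ is $\bar F(S_j-S_i)$. Each covariance in $C_g$ therefore sums over $p,q$ to

$$\operatorname{Cov}(Y,I_j)=\int\bar Fh=\frac12.$$

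Reflection gives the same totals for the two covariances in $C_f$. Finally, $2\sum_{p,q}\mathbb E[H_{il}H_{jl}]=(\int h)^2=1$. This proves both sum identities.

For $p=q=1$, call the two gaps $E$ and $E'$. Integration by parts gives $\mathbb Eh(E+y)=\mathbb EF(E+y)-F(y)$. It follows that

$$\mathbb E[O_1\mid E,E']=h(E')+\bar F(E'),\qquad \mathbb E[O_0\mid E']=\mathbb EF(E)+\bar F(E').$$

Substitute these into (6), using $\mathbb EO_i=1$ and the same identity once more. The result is

$$C_f(1,1)=-\mathbb E\big[h(E+E')F(E')+h(E')\{F(E+E')-F(E)\}\big].$$

Both terms in the expectation are nonnegative. The first has mean $\int_0^\infty h(v)e^{-v}\int_0^vF(y)\,dy\,dv>0$. □

### C.2 PROOF OF COROLLARY 4

Here $g=1/2$ and $f=r=-1/2$, so $c_2=(C_f-C_g)/4$. At $p=q=1$ the covariances cancel by reflection. Hence

$$c_2(1,1)=-\frac12\int h(v)F(v)e^{-v}\,dv=-\frac14\int F(v)^2e^{-v}\,dv.$$

Equation (4) gives the first assertion.

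In our time unit the exponential kernel has mean $z$. Put $u=z/(1+z)$ and $v=z/(2+z)$. Then

$$\operatorname{Cov}(H_{0p},I_p)=z^{-2}\Big(\sum_{d=1}^pv^du^{p-d}+zv^p-zu^p\Big)=z^{-2}(u^p-v^p).$$

Both covariances in $C_g$ equal $u^q$ times this quantity. Using reflection and $\mathbb E[H_{il}H_{jl}]=z^{-2}u^pv^q$, we obtain

$$C_g=\frac{2u^q(u^p-v^p)}{z^2},\qquad C_f=\frac{2u^p(u^q-2v^q)}{z^2},\qquad c_2=\frac{v^pu^q-2u^pv^q}{2z^2}.$$

The sums over $p\ge1$ of $u^{2p}$, $v^{2p}$, and $(uv)^p$ are $z^2/(1+2z)$, $z^2/(4+4z)$, and $z^2/(2+3z)$. These give (7). □

## D PROOF OF THE THIRD-ORDER FORMULAS AND THE CLASSIFICATION

Until Appendix D.4, assume $r=0$ and $g\ne0$. We compute

$$\Gamma(s)=\sum_{p,q\ge1}(1-s)^{p-1}c_3(p,q),\qquad 0<s<1.$$

Write $\mathcal H\varphi(t)=\int_{(t,\infty)}h(v-t)\varphi(dv)$, identifying a function with its associated measure. The symbol $*$ denotes convolution on $(0,\infty)$.

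### D.1 SUMMING OVER THE LAST LABEL

Set

$$\xi=\frac{ag}{1-ab-a^2fg},\qquad Y_l=\sum_{i<l}(1+af\sigma_i)\bar F(t_l-t_i),\qquad \Xi_l=\xi(Y_l+1+af\sigma_l).$$

Multiply (2) by $\sigma'+\xi(1+af\sigma')$ and sum over $\sigma'$. The result is $\xi\sum_{t_i<t}(1+af\sigma_i)h(t-t_i)$. Compensation between consecutive events therefore shows that $\sigma_{l+1}+\Xi_{l+1}-\Xi_l$ is a martingale difference for the full event history.

The sequence of labels and gaps is regenerative with aperiodic block lengths, so it is mixing. Telescoping and using $\mathbb E_a\sigma_0=0$ gives

$$\sum_{q\ge1}\mathbb E_a[\sigma_0\sigma_p\sigma_{p+q}]=\mathbb E_a[\sigma_0\sigma_p(\Xi_p-\mathbb E_a\Xi_0)]=\xi\,\mathbb E_a[\sigma_0\sigma_p(Y_p-\mathbb E_aY_0)].$$

The reduced Palm intensity of the pooled process is uniformly $1+O(a)$, since $h$ is bounded. Thus $\mathbb E_aY_0=\mu_h+O(a)$.

We next justify taking the leading coefficient inside the sum. By Lemma 8(a), each triple correlation is analytic and uniformly bounded on $|a|\le a_0/(p+q+1)$. Its coefficients below order three vanish. For real $a$, its difference from $a^3c_3(p,q)$ is therefore at most $Ca^4(p+q)^4$; outside half that disc the bound is trivial. By Lemma 8(c), the correlation also has modulus at most $2\theta^{q/2}$. Apply the first bound for $q\le C'\log(1/a)$ and the second for larger $q$, with $C'$ large. This yields

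$$\Gamma(s)=\lim_{a\downarrow0}\frac{g}{a^2}\sum_{p\ge1}(1-s)^{p-1}\mathbb E_a[\sigma_0\sigma_p(Y_p-\mathbb E_aY_0)]. \tag{15}$$

### D.2 THE GENERATING FUNCTIONAL

Fix $x>0$, and put $\phi(t)=\bar F(x-t)\mathbf 1\{t<x\}$ and $\chi=1-s\mathbf 1_{(0,x)}$. We use formal variables $\varepsilon,\omega_0,\omega$ and discard their squares. Let $G$ be the time-stationary expectation of $\prod_iQ(t_i,\sigma_i)$, where

$$Q(t,\sigma)=\{\chi(t)+\sigma W(t)/a\}\{1+\varepsilon(1+af\sigma)\phi(t)\},\qquad W=\omega_0\delta_0+(\omega/g)\delta_x.$$

The point masses denote variations in $W$. In particular, the coefficient of $\omega_0\omega$ is a two-point Palm expectation multiplied by the second product density. Campbell's formula turns (15) into

$$\Gamma(s)=g^2\lim_{a\downarrow0}\int_0^\infty[\varepsilon\omega_0\omega]\big\{e^{-\varepsilon\mathbb E_aY_0}G\big\}\,dx. \tag{16}$$

Write the generating functional of a cluster rooted at $(t,\sigma)$ as $1+V(t)+\sigma\Omega(t)/a$. The Poisson exponential formula gives

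$$1+V+\frac{\sigma\Omega}{a}=Q\exp\{a(b+f\sigma)\mathcal HV+g\mathcal H\Omega\},\qquad \log G=\int\{(1-ab)V-g\Omega\}.$$

Take the even part of the first equation in $\sigma$, and $a$ times its odd part. The resulting equations are analytic at $a=0$, where they become

$$\begin{aligned}
\Omega&=W(1+\varepsilon\phi)e^{g\mathcal H\Omega},\\
1+V&=\{\chi(1+\varepsilon\phi)+f\varepsilon\phi W\}e^{g\mathcal H\Omega}+f\Omega\,\mathcal HV.
\end{aligned} \tag{17}$$

To justify this limit, first set the formal variables to zero. The cluster functional then lies in $[0,1]$, so $V=\chi-1+O(a)$ and $\Omega=O(a)$ uniformly. The remaining coefficients solve successive linear equations on finite measures. Up to $O(a)$ in operator norm, their operator is the identity minus the nilpotent map $(V,\Omega)\mapsto(g\chi\mathcal H\Omega,0)$. This holds uniformly in $x$.

Moreover, $\|\phi\|_\infty\le1$, $\|\phi\|_1=\mu_h$, and $\mathcal H$ maps finite measures boundedly into $L^1\cap L^\infty$. All nonconstant coefficients of $\log G$ thus converge and are bounded uniformly in $x$. Counting only immigrants bounds the constant coefficient of $G$ by $e^{-s(1-ab)x}$. Dominated convergence applies in (16).

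Define

$$1+\psi=(1+\varepsilon\bar F)(1+\omega h),\qquad \Psi(x)=\int_0^x\psi,\qquad \Omega_0=\omega_0\{1+\psi(x)\}.$$

Solving (17) backward from $x$ gives $\Omega=\Omega_0\delta_0+(\omega/g)\delta_x$ and

$$1+V(t)=\begin{cases}1,&t\ge x,\\ (1-s)\{1+\psi(x-t)\},&0<t<x,\\ \{1+\psi(x-t)\}\{1+g\Omega_0h(-t)\},&t<0.\end{cases}$$

In addition, $V$ has an atom at zero of mass $f\Omega_0\{\varepsilon\bar F-sF+(1-s)h*\psi\}(x)$. Since $\Psi(\infty)=\varepsilon\mu_h+\omega+\varepsilon\omega/2$, integration gives

$$\log G-\varepsilon\mu_h=-s(x+\Psi)+\frac{\varepsilon\omega}{2}+\omega_0(1+\psi)\{g\mathcal H\psi+f\varepsilon\bar F+f(1-s)h*\psi-fsF\}.$$

All functions here are evaluated at $x$. Extract the coefficient of $\omega_0$ in the exponential, and integrate the term containing $-fsF$ by parts. We obtain

$$\Gamma(s)=g^2[\varepsilon\omega]\int_0^\infty e^{-s(x+\Psi)}\Big[(1+\psi)\{g\mathcal H\psi+f\varepsilon\bar F+f(1-s)h*\psi\}-f\Big(1+\frac{\varepsilon\omega}{2}\Big)h\Big]dx. \tag{18}$$

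### D.3 PROOF OF PROPOSITION 5

By (3) and Lemma 9, both sides of (18) extend differentiably to $s=0$. Use the identities

$$\int h\bar F=\frac12,\qquad \int\mathcal H(h\bar F)=\int Fh\bar F=\frac16,\qquad \int(\bar F\,\mathcal Hh+h\,\mathcal H\bar F)=\mathcal H\bar F(0)=\frac12,$$

where all integrals are over $(0,\infty)$. Convolution by $h$ is adjoint to $\mathcal H$. Therefore

$$[\varepsilon\omega]\int(1+\psi)\mathcal H\psi=\frac23,\qquad [\varepsilon\omega]\int(1+\psi)(h*\psi)=1.$$

The other two terms in (18) cancel at $s=0$. Hence $\Gamma(0)=g^2(f+2g/3)$.

For the derivative, put $M(x)=\int_0^x\bar F$. Apart from its $\varepsilon\omega$ term, which does not contribute,

$$(x+\Psi)(1+\psi)=x+\varepsilon(x\bar F+M)+\omega(xh+F).$$

If $L$ decays exponentially and $\bar L(x)=\int_x^\infty L$, integration by parts gives

$$\int\{(x\bar F+M)L+(xh+F)\bar L\}=\int(1+\bar F)\bar L.$$

Apply this to $L=\mathcal Hh$, whose tail is $\mathcal H\bar F$, and to $L=h*h$, whose tail is $\bar F+h*\bar F$. Write $m_2=\int\bar F^2=2\int xh\bar F$. We find $-\Gamma'(0)=g^2(fK_f+gK_g)$, with

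$$\begin{aligned}
K_g&=\int x\,\mathcal H(h\bar F)+\int(1+\bar F)\mathcal H\bar F,\\
K_f&=\frac{\mu_h+m_2}{2}+\int(1+\bar F)(\bar F+h*\bar F)+1-\Big(\frac{\mu_h}{2}+\frac13\Big).
\end{aligned}$$

In $K_f$, the first term is $\int x\,\{h*(h\bar F)\}$. The term $1$ comes from differentiating $1-s$, and the final bracket comes from the last term of (18).

Now $\int x\,\mathcal H(h\bar F)\le m_2/2$, $\int\mathcal H\bar F=\mu_h-m_2$, and $\mathcal H\bar F\le\bar F$. Consequently

$$K_g\le\mu_h+\frac{m_2}{2},\qquad K_f\ge\frac23+2\mu_h+\frac{3m_2}{2}.$$

Thus $K_g<\tfrac23K_f$. □

### D.4 PROOF OF THEOREM 1

Lemma 9 excludes orders below $k_0$ and gives (4). In case 1, Proposition 3 shows that $c_2\not\equiv0$. In case 2, the two sums in (8) cannot both vanish, so $c_3\not\equiv0$.

In case 3, either $f=g=0$ or $r=g=0$. In the former situation, (2) is invariant under swapping labels. In the latter, the two intensities coincide at all times, so each label is fair given the past. □

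## E PROOF OF LOCAL EFFICIENCY

Theorem 1 and Lemma 9 give $0<J_{\rm w}<\infty$. Work under the forward law at $a=a_n$. The forward-to-reverse log likelihood ratio is $\sum_{i\le n}L_i$, where (14) gives

$$L_i=\ell_a(\sigma_1^i)-\ell_a(-\sigma_1^i)=a^k\sigma_i\zeta_i+O(a^{k+1}).$$

The $\zeta_i$ are uniformly bounded. Expanding the identity $\mathbb E_a[e^{-L_i}\mid\sigma_1^{i-1}]=1$ yields

$$\mathbb E_a[L_i\mid\sigma_1^{i-1}]=\tfrac12a^{2k}\zeta_i^2+O(a^{2k+1}),\qquad \operatorname{Var}_a(L_i\mid\sigma_1^{i-1})=a^{2k}\zeta_i^2+O(a^{2k+1}).$$

By Lemma 8(a), the word can be coupled to independent fair signs with disagreement probability $O(a)$ at each position. Since $c_k$ is summable, this changes each $\zeta_i^2$ by $O(a)$ in $L^1$. The ergodic theorem for fair signs then gives $n^{-1}\sum_i\zeta_i^2\to J_{\rm w}$ in probability.

The centered increments tend to zero uniformly, and their conditional variances sum to $v=\gamma^{2k}J_{\rm w}$ in the limit. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives

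$$\sum_{i\le n}L_i\Longrightarrow\mathcal N(v/2,v).$$

By label symmetry, the likelihood-ratio test has limiting risk $\Phi(-\sqrt v/2)$. Le Cam's first lemma also shows that the forward and reverse laws are mutually contiguous.

For attainment, consider $\mathcal R_n=\sum_iL_i-a^kD_n$. Lemma 8(a) and Cauchy's estimates show that changing one letter changes $\mathcal R_n$ by $O(a^{k+1})$. By Lemma 8(c), its Doob martingale increments are also $O(a^{k+1})$. Therefore

$$\operatorname{Var}_a\mathcal R_n=O(na^{2k+2})\to0.$$

Let $e_n$ be its forward mean. Then $\mathcal R_n-e_n\to0$ in forward probability, and also in reverse probability by contiguity. But $\mathcal R_n$ is odd in the word, so $\mathcal R_n+e_n\to0$ in reverse probability. Hence $e_n\to0$. Thus $a^kD_n$ differs from the log likelihood ratio by $o_P(1)$, and its sign attains (5).

Finally, the queue of Appendix A is empty at a fixed time with probability $1-O(a)$. A Palm record starts a block with probability $1/\bar n=1-O(a)$. Conditional on these events, both records are the same concatenation of independent blocks. Their laws differ by $O(a)$ in total variation, uniformly in $n$. This completes the proof of Theorem 2. □

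## F PROOF OF THE LINEAR LAW

We use the following result of Anonymous (2027, Lemma 9 and Appendix C.1). For bounded $h$, the law of any statistic of the feed-forward events in $[0,T]$ is right-differentiable in quadratic mean at zero. Its score is the null conditional expectation of

$$\nu^{-1}\int_{0<s<t<T}h(t-s)\,dM_1(s)\,dM_2(t),\qquad dM_j=dN_j-\nu\,dt.$$

The two orientations have equal Fisher information by symmetry. The local risk assertion then follows from the standard likelihood expansion and Le Cam's third lemma (van der Vaart, 1998, Chapters 6–7). It remains to prove (9).

Put $\tilde h(u)=h(u)-h(-u)$ and $\tilde M=M_1+M_2$. With $2\nu=1$, antisymmetry reduces the exact-time score difference to

$$\sum_i\sigma_i\int_0^T\tilde h(t_i-s)\,d\tilde M(s).$$

Under the null, the labels are fair signs independent of the pooled Poisson times. Hence

$$D^{\rm ord}=\sum_i\sigma_iv_i,\qquad J^{\rm ord}_{\Delta,T}=\mathbb E\sum_iv_i^2,$$

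where $v_i$ is the conditional expectation of the last integral given all pooled bin counts. Fix one bin and translate it to $[0,\Delta)$. We split the weights of its events into contributions from other bins and from this bin.

**Other bins.** A bin $\mathcal B_l$ with count $n_l$ contributes $(n_l/\Delta-1)\int_{\mathcal B_l}\tilde h(t-s)\,ds$ at location $t$. These contributions are independent and centered. By conditional Jensen, the expected squared $\ell^2$ norm of this part of the weights is at most

$$\frac1\Delta\int_0^\Delta\{\bar F(t)^2+\bar F(\Delta-t)^2\}\,dt.$$

This tends to zero and does not depend on $m$ or on the chosen bin.

**The same bin.** Given $n$ events, their times are uniform order statistics. The spacing $t_i-t_j$ has the law of $t_{i-j}$. Let $Z_u$ be binomial with parameters $n-1$ and $u/\Delta$. Then

$$\begin{aligned}
\mathbb E\sum_{j<i}h(t_i-t_j)&=\frac n\Delta\int_0^\Delta h(u)\,\mathbb P(Z_u\le i-2)\,du,\\
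\mathbb EF(t_i)&=\int_0^\Delta h(u)\big\{\mathbb P(Z_u\le i-2)+(1-u/\Delta)\mathbb P(Z_u=i-1)\big\}\,du.
\end{aligned}$$

Their difference is $(n/\Delta-1)F(\Delta)-\alpha_i-\alpha_i'$, where

$$\alpha_i=\int_0^\Delta h(u)\Big(1-\frac u\Delta\Big)\mathbb P(Z_u=i-1)\,du,\qquad \alpha_i'=\Big(\frac n\Delta-1\Big)\int_0^\Delta h(u)\,\mathbb P(Z_u\ge i-1)\,du.$$

Subtracting the reflected expression for later events gives the same-bin weight

$$(\alpha_{n+1-i}+\alpha'_{n+1-i})-(\alpha_i+\alpha_i').$$

The integral in $\alpha_i'$ lies in $[0,1]$, and $\sum_i\mathbb P(Z_u\ge i-1)\le1+nu/\Delta$. Averaging over $n\sim\operatorname{Pois}(\Delta)$ gives

$$\mathbb E\sum_i(\alpha_i')^2\le\frac1\Delta+\Big(1+\frac1\Delta\Big)\int_0^\Delta\frac u\Delta\,h(u)\,du\longrightarrow0.$$

If $n/\Delta\to1$, the Poisson limit gives $\alpha_i\to\eta_i$ for every $i$. Since $\alpha_i\ge0$ and $\sum_i\alpha_i\le1=\sum_i\eta_i$, convergence also holds in $\ell^1$. The two ends of the bin separate, so

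$$\sum_{i=1}^n(\alpha_{n+1-i}-\alpha_i)^2\longrightarrow2\sum_i\eta_i^2.$$

The left side is at most two, and $n/\Delta\to1$ in probability. Its expectation therefore has the same limit. By the triangle inequality in $L^2(\ell^2)$, each bin contributes $2\sum_i\eta_i^2+o(1)$ to $J^{\rm ord}_{\Delta,T}$, uniformly in its position and in $m$. Summing over bins proves (9) and completes the proof of Theorem 6. □
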